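\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lm}{L^{\infty-}}
\newcommand{\sw}{\mathsf{w}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A maximum principle for controlled diffusions with multiple hitting times and noise at the barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a necessary maximum principle for a system of controlled diffusions whose dynamics and costs change whenever a node hits its default set. The default sets are closed but need no regularity, simultaneous defaults and cascades are allowed, and the data are only Borel in time and in the dates and order of past defaults. The volatility may be controlled. The main hypothesis is local. Nodes are divided into groups, and default depends on the state of the group. Near the barriers of its group, each node has a bounded volatility that has a nondegenerate idiosyncratic part and does not depend on states outside the group. The filtration is Brownian, and the $L^2$ norm of a control is required to have all moments. We obtain a uniquely solvable adjoint system, a variational inequality for convex control sets and $C^1$ data, and a condition of Peng's type for closed control sets and data that are $C^2$ in the state. This corrects and extends a theorem of Cordoni and Di Persio. Examples show that nondegeneracy cannot simply be dropped, and that the adjoint of a defaulting node may have no terminal value.
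\end{abstract}

\textbf{AMS Classification subjects:} 93E20, 49K45, 60H10. \medskip

\textbf{Keywords or phrases:} Stochastic maximum principle, hitting times, multiple defaults, coupling by change of measure, linear--quadratic control.

\section{Introduction}

Optimality conditions in stochastic control come mainly from dynamic programming and from the \textit{maximum principle}, see, e.g., \cite{YZ}. On a fixed horizon the latter has been well understood since Peng \cite{Peng}, who allowed a controlled volatility and a nonconvex control set. Models of credit and systemic risk ask for more, because the system changes each time one of its members defaults.

When the default times are exogenous, the problem can be decomposed along them, see \cite{Pham}. In \textit{structural} models, instead, a default occurs when the state first reaches a barrier. Such a time moves with the control and is not a differentiable function of a diffusion path. With several nodes the order of the defaults moves as well, so that the cost is in general a discontinuous function of the path.

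Cordoni and Di Persio \cite{CDP} studied this problem for $n$ scalar diffusions, each with its own control and noise, and with barriers that are constant between defaults. They stated a maximum principle for convex control sets in which, at each default time $\tau$, the adjoint process satisfies
\begin{equation}\label{EQN:naive}
p_{\tau-}=p_\tau+\partial_xG(\tau,\bar X_\tau)\,,
\end{equation}
$G$ being the cost paid at $\tau$. Cesari and Zheng \cite{CZ} pointed out that the proof does not account for the variation of the hitting times. The statement itself fails, as Example \ref{EX:LQ} below confirms. The principle proved in \cite{CZ} concerns one stopping time, triggered by a noiseless inventory, and it contains a correction term defined by limits that are assumed to exist. In \cite{Yang,SY} the terminal time also depends on the control, but it is defined through an expectation and is therefore deterministic. For deterministic hybrid systems with transversal crossings, \eqref{EQN:naive} is corrected by a multiplier normal to the barrier, see \cite{PC}. When the control acts only through a change of measure, hitting times can be handled by the martingale method of \cite{DV}, which excludes controlled volatility.

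This paper considers the system
\[
dX_t=b(t,h_t,X_t,\alpha_t)\,dt+\sigma(t,h_t,X_t,\alpha_t)\,dW_t\,,
\]
where $h_t$ records which nodes have hit their default sets, in which order, and when. Our main result, Theorem \ref{THM:main}, is a necessary maximum principle for this system. The adjoint process solves the classical equation between defaults. Relation \eqref{EQN:naive} holds for the nodes whose group is not on a barrier. For the other nodes it is replaced by a growth condition, and the system is closed by the identity
\begin{equation}\label{EQN:closure}
\bar\sigma_t^\top p_t=Z_t\,,
\end{equation}
where $Z$ is the integrand in the martingale representation of the realized cost. The resulting system has exactly one solution.

Compared with the setting of \cite{CDP}, we allow nonconvex control sets (for data that are $C^2$ in the state), coupled drifts, time-dependent closed default sets, cascades, and Borel dependence on the default history. No compatibility is required between the costs attached to different orders of default. In return we work in the Brownian filtration, with controls whose $L^2$ norm has all moments, and we impose Assumptions \ref{ASS:N} near the barriers. For the model of \cite{CDP} these assumptions hold as soon as the volatility of each surviving node is bounded, and bounded away from zero, at its barrier levels. Elsewhere it may vanish. Example \ref{EX:deg} shows that without noise at the barrier there may be no adjoint process at all. We know of no published principle covering several control-dependent hitting times with controlled noise across the barriers.

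The proof never differentiates a hitting time. Each variation of the control is accompanied by a change of measure under which the varied state has \textit{exactly} the default history of the optimal one, outside an event of negligible probability. Steering a variation with Girsanov's theorem is a known idea. It underlies Thalmaier's localization of Bismut's formula \cite{Tha}, Krylov's quasiderivatives (see \cite{Zhou}), and coupling by change of measure \cite{ATW}. Relations such as \eqref{EQN:closure} are classical for drift control, see \cite{Hau}. Here the steering is done node by node, with singular weights that anticipate every possible cascade.

Section \ref{SEC:GS} describes the model. Section \ref{SEC:NMP} proves the necessary principle, and Section \ref{SEC:SMP} records a classical case in which it is also sufficient. Section \ref{SEC:LQ} treats linear--quadratic problems, and shows that \eqref{EQN:naive} cannot in general be repaired by adding a multiplier.

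\section{The general setting}\label{SEC:GS}

Let $W$ be the canonical $d$-dimensional Brownian motion on the Wiener space $(\Omega,\mathcal F,\PP)$ over $[0,T]$, with augmented filtration $\mathbb F$. For a process $f$ we write
\[
[f]_1=\int_0^T|f_t|\,dt\,,\qquad [f]_2=\Big(\int_0^T|f_t|^2dt\Big)^{1/2},\qquad [f]_\infty=\sup_{t\le T}|f_t|\,.
\]
We denote the norm of $L^r(\PP)$ by $\|\cdot\|_r$, and set $\Lm=\bigcap_{r<\infty}L^r(\PP)$. A matrix $M$ has rows $M^i$ and columns $M_{(l)}$, and $\langle M,M'\rangle=\mathrm{Tr}(M^\top M')$. Let $A$ be a nonempty closed subset of a Euclidean space. A control $\alpha$ is \textit{admissible} if it is progressive, $A$-valued, and $[\alpha]_2\in\Lm$. The last condition is automatic for bounded $A$.

The nodes are $1,\dots,n$. A \textit{list} $\pi$ is a possibly empty sequence of distinct nodes, and $\pi j$ is obtained by appending $j$ to it. For each $\pi$ and $i\notin\pi$ we are given a closed, possibly empty, \textit{default set} $K_i^\pi\subset\RR^{1+n}$. The initial state satisfies $(0,x_0)\notin K_i^\emptyset$ for all $i$.

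A continuous path $X$ starting at $x_0$ generates defaults as follows. We begin with the empty list. If the current list is $\pi$, we wait for the first $t\le T$ at which $(t,X_t)\in K_i^\pi$ for some $i\notin\pi$, append the smallest such $i$, and restart from the same instant. Let $\pi_t$ be the list of all defaults in $[0,t]$. The \textit{history} $h_t$ is this list together with the dates of its defaults, and takes values in a finite disjoint union of cubes. Let $\cT$ be the set consisting of $T$ and the default dates. We enumerate it increasingly as $\tau_1,\tau_2,\dots$, put $\tau_0=0$, and put $\tau_k=T$ for the remaining indices $k\le n+1$.

The state equation and the cost are
\begin{gather}
dX_t=b(t,h_t,X_t,\alpha_t)\,dt+\sigma(t,h_t,X_t,\alpha_t)\,dW_t\,,\qquad X_0=x_0\in\RR^n,\label{EQN:state}\\
J(\alpha)=\EE\,\mathcal C\,,\qquad \mathcal C=\int_0^TL(t,h_t,X_t,\alpha_t)\,dt+\sum_{s\in\cT}G(s,h_s,X_s)\,.\label{EQN:cost}
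\end{gather}

\begin{Assumptions}\label{ASS:1}
The functions $b,\sigma,L,G$ are Borel and differentiable in $x$. They and their $x$-derivatives are continuous in $(x,a)$. For some constant $C$,
\begin{gather*}
|b|+|\sigma|\le C(1+|x|+|a|)\,,\qquad |b_x|+|\sigma_x|\le C\,,\\
|L|+|L_x|\le C(1+|x|)^C(1+|a|^2)\,,\qquad |G|+|G_x|\le C(1+|x|)^C .
\end{gather*}
\end{Assumptions}

Solving \eqref{EQN:state} from one default to the next gives a pathwise unique strong solution for each admissible control, with $[X]_\infty,\mathcal C\in\Lm$. A pair $(\bar X,\bar\alpha)$ is \textit{optimal} if $\bar\alpha$ minimizes $J$ over the admissible controls.

\begin{Example}\label{EX:CDP}
In the model of \cite{CDP}, $d=n$, $K_i^\pi=\{x^i=v_i^\pi\}$ and $\sigma$ is diagonal. The coefficients of a surviving node $i$ depend on $(t,\pi,x^i,a^i)$ only. The coefficients of a defaulted node vanish, and nothing depends on its coordinate any more. Choosing instead $K_i^\pi=\{x^i\le v_i^\pi\}$, with levels that rise after each default, produces cascades.
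\end{Example}

\subsection{A necessary maximum principle}\label{SEC:NMP}

Fix an admissible pair $(\bar X,\bar\alpha)$, with history $\bar h$ and list $\bar\pi$. From now on $\cT$ and $\tau_k$ refer to this pair. A bar denotes evaluation along it, as in $\bar\sigma_t=\sigma(t,\bar h_t,\bar X_t,\bar\alpha_t)$. We define $Z$, with $[Z]_2\in\Lm$, by
\begin{equation}\label{EQN:Z}
\bar{\mathcal C}=J(\bar\alpha)+\int_0^TZ_t\cdot dW_t\,.
\end{equation}

Let the nodes be partitioned into \textit{groups}, and let $g(i)$ be the group of $i$. The barriers that still lie ahead of this group form the set
\[
F_i^\pi=\bigcup\big\{\partial K_j^{\pi'}:\ \pi'\text{ equals or extends }\pi,\ j\in g(i),\ j\notin\pi'\big\}\,.
\]

\begin{Assumptions}\label{ASS:N}
There are $r_0\in(0,1]$ and $C$ such that, for every node $i$:
\begin{description}
\item[(a)] whether $(t,x)\in K_i^\pi$ depends only on $t$ and $(x^j)_{j\in g(i)}$;
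\item[(b)] if $h$ has list $\pi$ and $\dist((t,x),F_i^\pi)<2r_0$, then $\partial_{x^j}\sigma^i(t,h,x,a)=0$ for all $j\notin g(i)$ and $a\in A$;
\item[(c)] for a.e.\ $(t,\omega)$ such that $\dist((t,\bar X_t),F_i^{\bar\pi_t})<r_0$,
\[
|\bar\sigma^i_t|\le C\qquad\text{and}\qquad |y^i|\le C|\bar\sigma_t^\top y|\quad\text{for all }y\in\RR^n .
\]
\end{description}
\end{Assumptions}

\begin{Remark}
In Example \ref{EX:CDP} take $g(i)=\{i\}$. Then (a) and (b) are automatic. By the Lipschitz property, (c) holds if $C^{-1}\le|\sigma^{ii}|\le C$ whenever $i$ has not defaulted and $x^i$ is one of its barrier levels. At the other extreme, with a single group, (a) and (b) are void. Any closed sets and any coupling are then allowed, provided that $\bar\sigma\bar\sigma^\top$ is bounded and uniformly elliptic near the barriers.
\end{Remark}

We now define the weights. Every nonempty closed set $F$ has a \textit{regularized distance} $d_F$, see \cite[Ch.~VI, Th.~2]{Stein}. It satisfies $\dist(\cdot,F)\le d_F\le C\dist(\cdot,F)$, and off $F$ it is smooth, with $|\nabla d_F|\le C$ and $|\nabla^2d_F|\le C/d_F$. For $K_j^\pi$ and its boundary we construct it in the variables $(t,(x^l)_{l\in g(j)})$.

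A \textit{chain} for $(\pi,i)$ is a sequence $c=(j_1,\dots,j_r)$, $r\ge1$, of distinct nodes outside $\pi$ with $j_r\in g(i)$. Writing $\pi(m)=\pi j_1\cdots j_{m-1}$, we set
\[
\ell_c^4=\sum_{m<r}d^{\,4}_{K_{j_m}^{\pi(m)}}+d^{\,4}_{\partial K_{j_r}^{\pi(r)}}\,,\qquad
w_i^\pi=\Big(1+\sum_c\varphi(\ell_c)\Big)^3,\qquad \varphi(s)=\frac{((1-s/r_0)^+)^3}{s}\,.
\]
Here $\varphi(0)=\infty$, and chains that involve an empty set are omitted. Thus $w_i^\pi$ is large when some cascade could be decided by a small change in the group of $i$. Let $w_i(t)=w_i^{\bar\pi_t}(t,\bar X_t)$ and $\chi_i=\one_{\{w_i>1\}}$, and let $w$ and $\chi$ be the diagonal matrices with these entries.

\begin{Lemma}\label{LEM:w}
Under Assumptions \ref{ASS:1} and \ref{ASS:N} the following hold.
\begin{description}
\item[(W1)] Each $w_i$ is finite. On a nonempty interval $[\tau_{k-1},\tau_k)$ it is continuous, and $w_i(\tau_k)\le w_i(\tau_k-)\le\infty$. If $\tau_k<T$, then $w_i(\tau_k-)=\infty$ for some $i$.
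\item[(W2)] There is $c_0\in(0,r_0]$ such that any continuous path $X$ starting at $x_0$, with $|w(X-\bar X)|\le c_0$ on $[0,\zeta)$, has history $\bar h$ on $[0,\zeta]$.
\item[(W3)] There is a bounded progressive $d\times n$ matrix $\beta$ with $\beta=\beta\chi$ and $\bar\sigma\beta=\chi$. If $w_i(t)>w_j(t)$, then $\partial_{x^j}\sigma^i(t,\bar h_t,\cdot,a)$ vanishes in a neighbourhood of $\{|x-\bar X_t|\le c_0\}$.
\item[(W4)] Between defaults, $dw_i=w_i(\mu_i\,dt+\nu_i\cdot dW)$ with $|\nu_i|\le Cw_i^{1/3}$. There is a constant $C_0$ such that, with $\gamma=1+C_0|\bar b|$ and $\kappa_i=\gamma\chi_iw_i$, for every $\lambda>0$
\begin{equation}\label{EQN:diss}
|\mu_i|+\lambda|\nu_i|^2\le\kappa_i+C_\lambda\,.
\end{equation}
\end{description}
\end{Lemma}

\begin{proof}
The point $(t,\bar X_t)$ lies in no $K_j^{\bar\pi_t}$, so all $\ell_c$ are positive there. Each $w_i^\pi$ is continuous with values in $[1,\infty]$. If $z\in K_j^\pi$, prefixing $j$ turns the chains for $(\pi j,i)$ into distinct chains for $(\pi,i)$ and does not change $\ell_c(z)$. Hence
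\begin{equation}\label{EQN:mono}
w_i^{\pi j}\le w_i^\pi\quad\text{on }K_j^\pi .
\end{equation}
At a default date, the first node to default lies on the boundary of its default set, so its weight tends to infinity. This proves (W1).

For $i\in g(j)$, the chain $(j)$ and the bound $1/s\le C(1+\varphi(s))$ give $1/w_i^\pi\le C\dist(\cdot,\partial K_j^\pi)$. Suppose that $|y^i-x^i|\le c_0/w_i^\pi(t,x)$ for all $i$. For small $c_0$, the coordinates in $g(j)$ then move by at most half of $\dist((t,x),\partial K_j^\pi)$. By (a), $(t,x)\in K_j^\pi$ if and only if $(t,y)\in K_j^\pi$. In the situation of (W2), take $x=\bar X_t$ and $y=X_t$ with $0<t\le\zeta$. The supposition holds for $\pi=\bar\pi_{t-}$ by passing to the left limit, and for all further lists produced at time $t$ by \eqref{EQN:mono}. So the default rule takes the same decisions for both paths.

If $w_i>1$, then $(t,\bar X_t)$ is at distance less than $r_0$ from $F_i^{\bar\pi_t}$. By (c) we may take $\beta=\bar\sigma^+\chi$, where $\bar\sigma^+$ is the Moore--Penrose inverse. Nodes in the same group have equal weights, so the rest of (W3) follows from (b).

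Finally, $d_F^4$ is $C^2$, and its first two derivatives vanish on $F$. Where $\ell_c>0$ we have $|\nabla\ell_c|\le C$ and $|\nabla^2\ell_c|\le C/\ell_c$. Therefore, at $(t,\bar X_t)$,
\[
|\nabla w_i^\pi|\le C\chi_iw_i^{4/3},\qquad |\nabla^2w_i^\pi|\le C\chi_iw_i^{5/3}.
\]
The $m$-th term of $\ell_c^4$ contributes to these derivatives only at distance less than $r_0$ from $\partial K_{j_m}^{\pi(m)}$. There the rows of $\bar\sigma$ indexed by $g(j_m)$ are bounded, by (c). It\^o's formula thus gives $|\nu_i|\le C\chi_iw_i^{1/3}$ and $|\mu_i|\le C_0\chi_i(|\bar b|w_i^{1/3}+w_i^{2/3})$. Young's inequality yields \eqref{EQN:diss}.
\end{proof}

Let $\kappa=\gamma\chi w$, $\Theta=\beta(\bar b_x+\kappa)$ and $M_l=\partial_x\bar\sigma_{(l)}$. Note that $\Theta$ vanishes away from the barriers. The \textit{Hamiltonian} is
\[
H(t,h,x,a,p,q)=p\cdot b(t,h,x,a)+\langle q,\sigma(t,h,x,a)\rangle+L(t,h,x,a)\,.
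\]
We write $\delta_aH$ and $\delta_a\sigma$ for the increments of $\bar H$ and $\bar\sigma$ when $\bar\alpha_t$ is replaced by $a$.

Set $\sw^{-1}y=w^{-1}y$ for $y\in\RR^n$, and $\sw^{-1}y=w^{-1}yw^{-1}$ for an unknown $y\in\RR^{n\times n}$. On the martingale integrand of $y$, $\sw^{-1}$ acts in the same way for each Brownian component. A progressive pair $(y,z)$ is a \textit{piecewise solution} with generator $f$ and jump data $(\xi_s)_{s\in\cT}$ if $-dy=f\,dt-z\,dW$ on compact subintervals of each $[\tau_{k-1},\tau_k)$, and
\begin{equation}\label{EQN:jump}
[\sw^{-1}y]_\infty\in L^2,\qquad y_T=0\,,\qquad \lim_{t\uparrow s}\sw(t)^{-1}(y_t-y_s-\xi_s)=0\quad\text{for } s\in\cT .
\end{equation}

\begin{Theorem}[Necessary maximum principle]\label{THM:main}
Let Assumptions \ref{ASS:1} hold, and let $(\bar X,\bar\alpha)$ be an optimal pair for which Assumptions \ref{ASS:N} hold. Then there is exactly one piecewise solution $(p,q)$, with jump data $\bar G_x$, of
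\begin{equation}\label{EQN:adj}
\begin{cases}
-dp_t=H_x(t,\bar h_t,\bar X_t,\bar\alpha_t,p_t,q_t)\,dt-q_t\,dW_t\,,\\
\bar\sigma_t^\top p_t=Z_t\qquad dt\otimes\PP\text{-a.e.}
\end{cases}
\end{equation}
It satisfies $[w^{-1}p]_\infty,[w^{-1}q]_2,[p]_2\in\Lm$. Moreover, the following inequalities hold for a.e.\ $(t,\omega)$ and all $a\in A$.
\begin{description}
\item[(i)] Suppose that $A$ is convex and that $b,\sigma,L$ are $C^1$ in $a$, with $a$-derivatives that are bounded on bounded sets of $(x,a)$, uniformly in $(t,h)$. Then $\bar H_a\cdot(a-\bar\alpha_t)\ge0$.
\item[(ii)] Suppose that $\sigma$ does not depend on $a$. Then $\delta_aH\ge0$.
\item[(iii)] Suppose that $b,\sigma,L,G$ are $C^2$ in $x$, and that their second derivatives obey the bounds imposed on the first ones. Then the equation
\begin{equation}\label{EQN:P}
\begin{split}
-dP=\Big\{&\bar b_x^\top P+P\bar b_x+\sum_l\big(M_l^\top PM_l+M_l^\top Q_l+Q_lM_l\big)+\bar H_{xx}\\
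&+(q-P\bar\sigma)\Theta+\Theta^\top(q^\top-\bar\sigma^\top P)\Big\}dt-\sum_lQ_l\,dW^l
\end{split}
\end{equation}
has a unique piecewise solution with jump data $\bar G_{xx}$, and
\begin{equation}\label{EQN:peng}
\delta_aH+\tfrac12\langle\delta_a\sigma,P\,\delta_a\sigma\rangle\ge0\,.
\end{equation}
\end{description}
\end{Theorem}

\begin{Remark}\label{REM:read}
If $(s,\bar X_s)\notin F_i^{\bar\pi_{s-}}$, then $w_i(s-)<\infty$, and \eqref{EQN:jump} says that $p^i_{s-}=p^i_s+\bar G_{x^i}(s)$, as in \eqref{EQN:naive}. If $w_i(s-)=\infty$, it only limits the growth of $p^i$, and the second line of \eqref{EQN:adj} supplies the missing information. For instance, in Example \ref{EX:CDP} with levels $v_i$ independent of $\pi$, the weight of a surviving node is comparable to $1+|\bar X^i-v_i|^{-3}$. The first line of \eqref{EQN:P} is Peng's generator. The terms containing $\Theta$ act only near the barriers, so without default sets (iii) is the principle of \cite{Peng}.

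The proof solves a backward equation with a singular damping term, and then uses optimality to show that this term vanishes. We need one lemma on damped equations and two on the construction of variations.
\end{Remark}

On $\{\tau_{k-1}<T\}$ define, for integers $m\ge0$,
\[
S_{k,m}=\inf\Big\{t\ge\tau_{k-1}:\ |w(t)|+\int_0^t\gamma^2ds+\frac1{T-t}\ge m\Big\}\,,
\]
and put $S_{k,m}=T$ elsewhere. By (W1), on $\{\tau_{k-1}<T\}$ we have $S_{k,m}<\tau_k$ and $S_{k,m}\uparrow\tau_k$. The \textit{blocks} $[S_{k,m},S_{k,m+1})$ therefore partition $[0,T)$.

\begin{Lemma}\label{LEM:back}
Let $\mathsf ky=\kappa y$ for vectors and $\mathsf ky=\kappa y+y\kappa$ for matrices. Consider the generator $-\mathsf ky+\mathcal L_t(y,z)+f_t$, where $\mathcal L$ and $f$ are progressive, $\mathcal L_t$ is linear, and
\[
|\sw^{-1}\mathcal L_t(y,z)|\le C\big(|\sw^{-1}y|+|\sw^{-1}z|\big)\,.
\]
Let the jump data be adapted, and let $[\sw^{-1}f]_1$ and $\sum_{s\in\cT}|\xi_s|$ belong to $\Lm$. Then there is a unique piecewise solution, and $[\sw^{-1}y]_\infty,[\sw^{-1}z]_2\in\Lm$.
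\end{Lemma}

\begin{proof}
Index the components by $\iota=i$ or $\iota=(i,j)$. In the second case the weight $w_\iota=w_iw_j$ has coefficients $\mu_\iota=\mu_i+\mu_j+\nu_i\cdot\nu_j$ and $\nu_\iota=\nu_i+\nu_j$, and \eqref{EQN:diss} holds with $\kappa_\iota=\kappa_i+\kappa_j$.

We first work on one interval $[\tau_{k-1},\tau_k)$, with the terminal condition $\sw^{-1}(y_t-\xi)\to0$ for some $\mathcal F_{\tau_k}$-measurable $\xi$. Put $\hat y_\iota=y_\iota/w_\iota$ and $\hat z_\iota=z_\iota/w_\iota-\hat y_\iota\nu_\iota$. Then $-d\hat y=\hat f\,dt-\hat z\,dW$, where
\[
\hat f_\iota=(\mu_\iota-\kappa_\iota)\hat y_\iota+\nu_\iota\cdot\hat z_\iota+(\mathcal L(y,z)+f)_\iota/w_\iota\,.
\]
By Young's inequality and \eqref{EQN:diss},
\[
\hat y\cdot\hat f\le C|\hat y|^2+\tfrac14|\hat z|^2-\sum_\iota|\hat y_\iota\nu_\iota|^2+|\hat y|\,|\sw^{-1}f|\,.
\]
This is the usual monotonicity inequality, with an extra negative term that controls $\sw^{-1}z-\hat z$. As in \cite[Sec.~3]{BDHPS}, apply It\^o's formula to $e^{ct}|\hat y|^r$ and $e^{ct}|\hat y|^2$ up to $S_{k,m}$, use the Burkholder--Davis--Gundy inequality, and let $m\to\infty$. For $r\ge2$ and any solution with $[\hat y]_\infty\in L^r$, this gives
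\begin{equation}\label{EQN:apriori}
\big\|[\sw^{-1}y]_\infty+[\sw^{-1}z]_2\big\|_r\le C_r\big\|\,|\sw(\tau_k-)^{-1}\xi|+[\sw^{-1}f]_1\big\|_r\,,
\end{equation}
where the brackets are taken over the interval and $1/\infty=0$. Uniqueness follows.

For existence, suppose first that $\xi=0$ and that $f$ vanishes after $S_{k,m}$. Before that time $w$ and $\int\kappa\,dt$ are bounded. Multiplying $y_\iota$ by $\exp(-\int\kappa_\iota dt)$ gives a Lipschitz equation, whose solution with value $0$ at $S_{k,m}$ we extend by $0$. By \eqref{EQN:apriori} we can pass to general $f$. The terminal condition is preserved, because $\hat y$ converges uniformly along a subsequence. If $\xi$ is bounded, we subtract the continuous martingale $\EE[\xi\,|\,\mathcal F_t]$. The new forcing term is allowed, since $\kappa_\iota\le2\gamma w_\iota$ and $w_\iota\ge1$. Truncation and \eqref{EQN:apriori} then cover every finite $\xi$ with $\sw(\tau_k-)^{-1}\xi\in\Lm$.

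We conclude by backward induction on $k$, with $\xi=y_{\tau_k}+\xi_{\tau_k}$. This terminal value is allowed because $w_i(\tau_k-)\ge w_i(\tau_k)$.
\end{proof}

A \textit{step drift} is an adapted $\RR^d$-valued process $\theta$ such that, almost surely, $[\theta]_2\le1$ and for each $t<T$ the path is constant on some interval $[t,t')$ with $t'>t$. For such a process, $\tilde W=W-\int_0^\cdot\theta\,dt$ is a Brownian motion under $\tilde\PP=\rho\,\PP$, where $\rho=\exp(\int_0^T\theta\cdot dW-\frac12[\theta]_2^2)$. All moments of $\rho$ and $1/\rho$ are bounded uniformly in $\theta$. An estimate that holds in every $L^r$ can therefore be moved between $\PP$ and $\tilde\PP$.

The next lemma ensures that our variations are controls in the strong sense. For elementary drifts this device is classical, see, e.g., \cite{BD}.

\begin{Lemma}\label{LEM:step}
If $\theta$ is a step drift, the augmented filtration of $\tilde W$ is $\mathbb F$.
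\end{Lemma}

\begin{proof}
The process $\theta$ is optional, hence predictable, as $\mathbb F$ is Brownian. So it is indistinguishable from a process that is predictable for the uncompleted canonical filtration, and we use this version. Then $\theta_s(\omega)$ depends only on $\omega|_{[0,s]}$.

Let $\Omega_0$ be a Borel set of full measure on which the paths have the stated properties. Suppose that $\omega,\omega'\in\Omega_0$ give the same path $\tilde W$ on $[0,t]$, and let $s\le t$ be maximal with $\omega=\omega'$ on $[0,s]$. If $s<t$, then $\theta_s(\omega)=\theta_s(\omega')$, so the two drifts agree on a right neighbourhood of $s$. Then $\omega$ and $\omega'$ agree there too, a contradiction. Thus $\tilde W|_{[0,t]}$ determines $W|_{[0,t]}$ on $\Omega_0$. By Blackwell's theorem \cite[III.26]{DM}, a real Borel function on a standard Borel space that is constant on the fibres of a Borel map into a Polish space is measurable with respect to that map. The claim follows.
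\end{proof}

Let $\Gamma_R=\{(t,\omega):|w|+|\bar X|+|\bar\alpha|\le R\}$. Given a control $u$, a process $X$, and $\psi\in\{b,\sigma,L,G,H\}$, we write
\[
\delta\psi=\psi(t,\bar h_t,\bar X_t,u_t)-\bar\psi_t\,,\qquad \Delta\psi=\psi(t,\bar h_t,X_t,u_t)-\psi(t,\bar h_t,\bar X_t,u_t)\,.
\]
A \textit{variation} is a family $(u,\vartheta)$, indexed by small $\varepsilon>0$, of $A$-valued and $\RR^d$-valued progressive processes with the following properties. First, $u\to\bar\alpha$ in $dt\otimes\PP$-measure as $\varepsilon\to0$. Second, for some $R$ independent of $\varepsilon$,
\[
(u,\vartheta)=(\bar\alpha,0)\ \text{ off }\Gamma_R\,,\qquad |u-\bar\alpha|\le R\,,\qquad [\delta b]_1+[\delta\sigma]_2+[\vartheta]_2\le R\varepsilon\,.
\]

\begin{Lemma}\label{LEM:couple}
For every variation there are step drifts $\theta$ and stopping times $\zeta\le T$, depending on $\varepsilon$, with $\theta=0$ from $\zeta$ on, such that the following holds. Let $X$ solve \eqref{EQN:state} with control $u$ and noise $\tilde W$, and put $D=X-\bar X$ and $\eta=wD$. On $[0,\zeta]$, the history of $X$ is $\bar h$ and $|\eta|\le c_0$. On $[0,\zeta)$,
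\begin{equation}\label{EQN:theta}
\theta=\vartheta+\beta(\Delta b+\kappa D)+e\,,\qquad\text{where}\quad \int_0^\zeta|w|^2|e|^2dt\le\varepsilon^6 .
\end{equation}
Finally, for every $r<\infty$,
\begin{equation}\label{EQN:size}
\Big\|\sup_{t\le\zeta}|\eta_t|+[\theta]_2\Big\|_r\le C_r\varepsilon\,,\qquad \PP(\zeta<T)\le C\varepsilon^6 .
\end{equation}
\end{Lemma}

\begin{proof}
\textit{Construction.} Consider the equation with frozen history,
\begin{equation}\label{EQN:frozen}
dX=b(t,\bar h_t,X,u)\,dt+\sigma(t,\bar h_t,X,u)(dW-\theta\,dt)\,.
\end{equation}
Let $\phi_t(x)$ be the value of $\vartheta+\beta(\Delta b+\kappa D)$ when $X_t$ is replaced by the projection of $x$ onto the closed unit ball centred at $\bar X_t$. Put $e=\theta-\phi(X)$. Let $\zeta$ be the first time at which
\[
|\eta_t|\ge c_0\,,\qquad\text{or}\qquad\int_0^t|\theta|^2ds\ge1\,,\qquad\text{or}\qquad\int_0^t|w|^2|e|^2ds\ge\varepsilon^6 ,
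\]
with $\zeta=T$ if there is no such time. We define $\theta$ block by block, in chronological order, and set it to $0$ from $\zeta$ on.

Choose $\epsilon_{k,m}>0$ with $\sum_{k,m}\epsilon_{k,m}<\varepsilon^6$. On the block $(k,m)$, both $|w|$ and $\int\gamma^2dt$ are bounded, $|\phi|\le|\vartheta|+C_m\gamma$, and $\phi$ is Lipschitz with constant $C_m\gamma$. So equation \eqref{EQN:frozen} with $\theta=\phi(X)$ has locally Lipschitz coefficients of linear growth, with a.s.\ integrable random constants. It has a unique solution $X'$ on the block, starting from the state already constructed.

Approximate $\phi(X')$ in $L^2(dt\otimes\PP)$ on the block by right-continuous elementary adapted processes $\theta^j$. By localization and Gronwall's lemma, the corresponding solutions $X^j$ of \eqref{EQN:frozen} converge to $X'$ uniformly in probability. Hence the integral of $|w|^2|\theta^j-\phi(X^j)|^2$ over the block tends to $0$ in probability. We use a $\theta^j$ for which it exceeds $\epsilon_{k,m}$ with probability at most $\epsilon_{k,m}$.

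Since $\int|\theta|^2dt\le1$, the solution extends continuously to $\tau_k$, and the construction continues from there. Every $t<T$ lies in a half-open block, so $\theta$ is a step drift. The third stopping condition is met with probability at most $\varepsilon^6$. By (W1), $|\eta_s|\le\liminf_{t\uparrow s}|\eta_t|$ for $s\in\cT$, so $|\eta|\le c_0$ on $[0,\zeta]$. The projection is inactive there, which gives \eqref{EQN:theta}. By (W2), $X$ has history $\bar h$ on $[0,\zeta]$. It therefore coincides on $[0,\zeta]$ with the solution of \eqref{EQN:state} driven by $(u,\tilde W)$.

\textit{Estimates.} Since $\bar\sigma\beta=\chi$, on $[0,\zeta)$ we have
\[
dD=\big\{(I-\chi)\Delta b-\kappa D+\delta b-\bar\sigma(\vartheta+e)\big\}dt+(\Delta\sigma+\delta\sigma)\,d\tilde W .
\]
Between defaults, therefore, $d\eta=U\,dt+V\,d\tilde W$, with
\begin{align*}
U^i&=(\mu_i+\nu_i\cdot\theta-\kappa_i)\eta^i+(1-\chi_i)\Delta b^i+w_i\nu_i\cdot\Delta\sigma^i+f_1^i\,,\\
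V^i&=\eta^i\nu_i+w_i\Delta\sigma^i+f_2^i\,,
\end{align*}
where $f_1^i=w_i(\delta b^i+\nu_i\cdot\delta\sigma^i-\bar\sigma^i\cdot(\vartheta+e))$ and $f_2^i=w_i\delta\sigma^i$. We set $f_1=f_2=0$ after $\zeta$. The definition of a variation and \eqref{EQN:theta} give $\|[f_1]_1+[f_2]_2\|_r\le C_r\varepsilon$. By (W3), $|\Delta b|+|w\Delta\sigma|\le C|\eta|$. Hence \eqref{EQN:diss} gives, for every $r\ge2$,
\[
\eta\cdot U+r|V|^2\le C_r\big((1+|\theta|^2)|\eta|^2+|f_2|^2\big)+|\eta||f_1|\,.
\]
Let $E_t=\exp(-c\int_0^t(1+|\theta|^2)ds)$, which is bounded above and below by positive constants. For large $c$, the $\tilde\PP$-drift of $E|\eta|^r$ is at most
\[
E\big\{-|\eta|^{r-2}|V|^2+C_r|\eta|^{r-1}|f_1|+C_r|\eta|^{r-2}|f_2|^2\big\}\,.
\]
We integrate from $\tau_{k-1}\wedge\zeta$ to $S_{k,m}\wedge\zeta$. Taking expectations bounds $\tilde\EE\int|\eta|^{r-2}|V|^2dt$. The Burkholder--Davis--Gundy and Young inequalities then give, on this interval,
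\[
\tilde\EE\sup|\eta|^r\le C_r\,\tilde\EE\big(|\eta_{\tau_{k-1}\wedge\zeta}|^r+[f_1]_1^r+[f_2]_2^r\big)\,.
\]
Let $m\to\infty$ and use induction on $k$, recalling that $|\eta|$ does not jump upwards. This proves the bound on $\eta$ in \eqref{EQN:size}. The bound on $\theta$ follows from $|\theta|\le|\vartheta|+C\gamma|\eta|+|e|$. By Markov's inequality with $r=6$, the first two stopping conditions are met with probability $O(\varepsilon^6)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:main}]
\textit{Step 1: a damped adjoint equation.} Put $\cR=Z-\bar\sigma^\top p$ and consider
\begin{equation}\label{EQN:damped}
-dp=(\bar H_x+\Theta^\top\cR)\,dt-q\,dW\,,
\end{equation}
with jump data $\bar G_x$. Let $B=(I-\chi)\bar b_x$, so that $\bar b_x-\bar\sigma\Theta=B-\kappa$. The generator equals
\[
-\kappa p+B^\top p+\sum_lM_l^\top q_{(l)}+\bar L_x+\Theta^\top Z\,.
\]
From $w(I-\chi)=I-\chi$ and (W3) we get
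\begin{equation}\label{EQN:struct}
|wBw^{-1}|+\sum_l|wM_lw^{-1}|\le C\,,\qquad|\Theta w^{-1}|\le C\gamma\,.
\end{equation}
So Lemma \ref{LEM:back} gives a unique piecewise solution $(p,q)$ of \eqref{EQN:damped}. Every solution of \eqref{EQN:adj} solves \eqref{EQN:damped}, which proves the uniqueness assertion. We also note that
\[
p^\circ:=p+\beta^\top\cR=(I-\chi)p+\beta^\top Z\qquad\text{satisfies}\qquad[p^\circ]_2\in\Lm .
\]

\textit{Step 2: first-order expansion.} Take a variation and apply Lemma \ref{LEM:couple}. By Lemma \ref{LEM:step}, $u$ is a progressive functional of $\tilde W$. The same functional of $W$ is an admissible control. Its cost is $\tilde\EE\,\mathcal C$, where $\mathcal C$ is the realized cost of $(X,u)$. Optimality and \eqref{EQN:Z} give
\[
0\le\tilde\EE\,\mathcal C-J(\bar\alpha)=\tilde\EE\Big[\mathcal C-\bar{\mathcal C}+\int_0^\zeta Z\cdot\theta\,dt\Big].
\]
By \eqref{EQN:size}, a random variable with uniformly bounded moments contributes $O(\varepsilon^3)$ on $\{\zeta<T\}$. On $\{\zeta=T\}$ the two histories coincide. Hence
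\begin{equation}\label{EQN:basic}
0\le\tilde\EE\Big[\int_0^\zeta(\Delta L+\delta L+Z\cdot\theta)\,dt+\sum_{s\in\cT,\,s\le\zeta}\Delta G\Big]+O(\varepsilon^3)\,.
\end{equation}

Write $r_\psi=\Delta\psi-\bar\psi_xD$. Between defaults,
\begin{align*}
dD&=(\Delta b+\delta b-\bar\sigma\theta)\,dt+(\Delta\sigma+\delta\sigma)\,d\tilde W\,,\\
dp&=(q\theta-\bar H_x-\Theta^\top\cR)\,dt+q\,d\tilde W\,,
\end{align*}
and \eqref{EQN:theta} reads $\theta=\vartheta+e+\Theta D+\beta r_b$. So the drift of $p\cdot D$, added to the integrand in \eqref{EQN:basic}, equals
\begin{equation}\label{EQN:I1}
I_1=\delta H+\cR\cdot(\vartheta+e)+p^\circ\cdot r_b+\langle q,r_\sigma\rangle+r_L+D\cdot q\theta\,.
\end{equation}

We estimate these terms. Let $\Lambda=(1+|\bar X|)^C(1+|\bar\alpha|^2)$. By Taylor's formula and (W3),
\[
|r_b|+|wr_\sigma|\le\varpi|\eta|\,,\qquad|r_L|\le\varpi\Lambda|\eta|\,.
\]
Here and below, $\varpi$ denotes a uniformly bounded process that tends to $0$ in measure. By \eqref{EQN:size} and dominated convergence, the terms containing $r_b,r_\sigma,r_L$ have absolute integrals $o(\varepsilon)$ in every $L^r$. The sum of the $r_G$ is $o(\varepsilon)$ as well. Next, $|D\cdot q\theta|\le|\eta||w^{-1}q||\theta|$ contributes $O(\varepsilon^2)$, and $|\cR\cdot e|\le(|Z|+|\bar\sigma||w^{-1}p|)|w||e|$ contributes $O(\varepsilon^3)$. The terms $\delta H$ and $\cR\cdot\vartheta$ are supported on $\Gamma_R$. In particular, the drift of $p\cdot D$ is integrable on all of $[0,\zeta]$.

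The martingale integrand of $p\cdot D$ is bounded by $C|w^{-1}p|(|\eta|+|\delta\sigma|)+|\eta||w^{-1}q|$, so it defines a true martingale. Since $\eta$ is bounded, \eqref{EQN:jump} gives
\[
\lim_{t\uparrow s}p_t\cdot D_t=(p_s+\bar G_x)\cdot D_s\,,\qquad s\in\cT,\ s\le\zeta\,.
\]
Moreover $D_0=0$, while $p_\zeta\cdot D_\zeta$ vanishes on $\{\zeta=T\}$ and is bounded by $c_0[w^{-1}p]_\infty$. Summing It\^o's formula over the intervals between defaults turns \eqref{EQN:basic} into
\begin{equation}\label{EQN:first}
0\le\tilde\EE\Big[\int_0^\zeta I_1\,dt+\sum_{s\in\cT,\,s\le\zeta}r_G\Big]+O(\varepsilon^3)=\tilde\EE\int_0^\zeta(\delta H+\cR\cdot\vartheta)\,dt+o(\varepsilon)\,.
\end{equation}

\textit{Step 3: proof of \eqref{EQN:adj}, (i) and (ii).} Let $\Gamma\subset\Gamma_R$ be any progressive set on which $p$, $q$ and $Z$ are bounded. Countably many such sets cover almost all of $[0,T]\times\Omega$. For each of the three variations below, the last integral in \eqref{EQN:first} is bounded by a constant times $\varepsilon$. As $\rho\to1$ in $L^1$ and $\PP(\zeta<T)\to0$, we may replace $\tilde\EE$ by $\EE$ and $\zeta$ by $T$.

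First take $u=\bar\alpha$ and $\vartheta=-\varepsilon\one_\Gamma\cR$. Then $\EE\int\one_\Gamma|\cR|^2dt\le0$, so $\cR=0$. Thus $(p,q)$ solves \eqref{EQN:adj}, and $p=p^\circ$.

For (i), take $\vartheta=0$ and $u=\bar\alpha+\varepsilon\one_\Gamma(a-\bar\alpha)$. We obtain $\EE\int\one_\Gamma\bar H_a\cdot(a-\bar\alpha)\,dt\ge0$, and $\Gamma$ is arbitrary.

For (ii), take $\vartheta=0$, and let $u=a$ on $\Gamma\cap([t_0,t_0+\varepsilon]\times\Omega)$ and $u=\bar\alpha$ elsewhere. By Lebesgue's differentiation theorem, $\EE[\one_\Gamma\delta_aH](t_0)\ge0$ for a.e.\ $t_0$. Choosing $\Gamma\subset\{\delta_aH<0\}$ shows that this set is null. In both cases, continuity in $a$ and a countable dense subset of $A$ give one null set for all $a$.

\textit{Step 4: proof of (iii).} The generator of \eqref{EQN:P} equals
\[
-\kappa P-P\kappa+B^\top P+PB+\sum_l\big(M_l^\top PM_l+M_l^\top Q_l+Q_lM_l\big)+f\,,
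\]
where $f=\bar H_{xx}+q\Theta+\Theta^\top q^\top$. By (W3) and \eqref{EQN:struct},
\[
|w^{-1}fw^{-1}|\le C\big(\Lambda+|p|+\gamma|w^{-1}q|\big)\,.
\]
Since $[p]_2\in\Lm$ by Step 3, Lemma \ref{LEM:back} applies. By uniqueness, $P$ and the $Q_l$ are symmetric. Put
\[
N=1+|p|+|w^{-1}q|+|\sw^{-1}P|+|\sw^{-1}Q|\,,\qquad\text{so that}\quad[N]_2\in\Lm .
\]

Choose $\Gamma$ as in Step 3, with $P$ also bounded on it. Let $\vartheta=0$, and let $u=a$ on $\Gamma^\varepsilon=\Gamma\cap([t_0,t_0+\varepsilon^2]\times\Omega)$ and $u=\bar\alpha$ elsewhere. This is a variation. Let $\Sigma=\Delta\sigma+\delta\sigma$, and let $\mathcal G$ be the generator of \eqref{EQN:P}. The $\tilde\PP$-drift of $\frac12D\cdot PD$ is
\[
I_2=D\cdot P(\Delta b+\delta b-\bar\sigma\theta)+\tfrac12\langle\Sigma,P\Sigma\rangle-\tfrac12D\cdot\mathcal GD+\sum_lQ_lD\cdot\big(\Sigma_{(l)}+\tfrac12\theta^lD\big)\,.
\]
We add \eqref{EQN:I1}, in which now $\cR=0$, and substitute
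\[
\Delta b=\bar b_xD+r_b\,,\qquad\Delta\sigma_{(l)}=M_lD+(r_\sigma)_{(l)}\,,\qquad\theta=e+\Theta D+\beta r_b\,.
\]
The quadratic terms cancel against $\mathcal G$, and we are left with
\[
I_1+I_2=\delta H+\tfrac12\langle\delta\sigma,P\delta\sigma\rangle+\mathcal E_1+\mathcal E_2+\mathcal E_3\,,
\]
where
\begin{align*}
\mathcal E_1&=p\cdot r_b+\langle q,r_\sigma\rangle+r_L-\tfrac12D\cdot\bar H_{xx}D\,,\\
\mathcal E_2&=D\cdot\big(q\beta+P(I-\chi)\big)r_b+D\cdot P\delta b+\big\langle Pr_\sigma,\tfrac12r_\sigma+\delta\sigma\big\rangle\\
&\qquad+\sum_l(PM_lD+Q_lD)\cdot(r_\sigma+\delta\sigma)_{(l)}\,,\\
\mathcal E_3&=D\cdot(q-P\bar\sigma)e+\tfrac12\sum_l\theta^l\,D\cdot Q_lD\,.
\end{align*}

Off $\Gamma^\varepsilon$, (W3) gives $|r_b|+|wr_\sigma|\le C|\eta|^2$, and
\[
|\mathcal E_1|\le\varpi(N+\Lambda)|\eta|^2\,,\qquad|\mathcal E_2|\le CN|\eta|^3 .
\]
These terms contribute $o(\varepsilon^2)$. On $\Gamma^\varepsilon$ we have $|\mathcal E_1|+|\mathcal E_2|\le CN|\eta|$. The integral of this bound is at most
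\[
C\varepsilon\sup_{t\le\zeta}|\eta_t|\Big(\int_{t_0}^{t_0+\varepsilon^2}N^2dt\Big)^{1/2},
\]
which is $o(\varepsilon^2)$ in every $L^r$. Finally,
\[
|\mathcal E_3|\le C|\eta|\big(N+|\sw^{-1}P||\bar\sigma|\big)|w||e|+CN|\theta||\eta|^2
\]
contributes $O(\varepsilon^3)$, by \eqref{EQN:theta} and \eqref{EQN:size}.

The martingale integrand of $D\cdot PD$ is bounded by $CN$. As in Step 2, $D_t\cdot P_tD_t\to D_s\cdot(P_s+\bar G_{xx})D_s$ when $t\uparrow s\in\cT$, $s\le\zeta$, and the value at $\zeta$ contributes $O(\varepsilon^3)$. The sum of the terms $r_G-\frac12D\cdot\bar G_{xx}D$ is $o(\varepsilon^2)$ in every $L^r$. The inequality in \eqref{EQN:first} therefore becomes
\[
0\le\tilde\EE\int_0^\zeta\one_{\Gamma^\varepsilon}\Big(\delta_aH+\tfrac12\langle\delta_a\sigma,P\delta_a\sigma\rangle\Big)dt+o(\varepsilon^2)\,.
\]
The integrand is bounded. Dividing by $\varepsilon^2$ and arguing as for (ii), we obtain \eqref{EQN:peng}.
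\end{proof}

\begin{Example}\label{EX:deg}
Assumption \ref{ASS:N}(c) cannot be dropped. Take $n=1$, $T=2$, $x_0=1$, $A=[-1,1]$, $\sigma=0$, $G=0$, and the barrier $\{x=0\}$. Before default let $b=2(t-1)+a^2$ and $L=3+a$, and afterwards let both vanish. Until default, $X_t=(1-t)^2+\int_0^t\alpha^2ds$. If $\alpha=0$ a.e.\ on $[0,1]$, default occurs at time $1$ and the cost is $3$. Otherwise there is no default and the cost is at least $4$. So $\bar\alpha=0$ is optimal. On $[0,1)$, however, $\bar H_a=1$ and $\delta_aH=pa^2+a$. The inequalities in (i)--(iii) thus fail for every choice of $p$, $q$ and $P$.
\end{Example}

\subsection{A sufficient maximum principle}\label{SEC:SMP}

When the control acts through the noise, identity \eqref{EQN:closure} makes the necessary conditions sufficient, without any convexity. This follows from the classical comparison argument of \cite{DV,EPQ}. We include it to show that no condition is missing from Theorem \ref{THM:main} in this case.

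\begin{Assumptions}\label{ASS:S}
The set $A$ is compact, $\sigma$ does not depend on $a$, and $b=b_0+\sigma b_1$. Here $b_0(t,h,x)$ satisfies the conditions imposed on $b$, and $b_1(t,h,x,a)$ is bounded, Borel, and continuous in $a$.
\end{Assumptions}

\begin{Theorem}[Sufficient maximum principle]
Let Assumptions \ref{ASS:1} and \ref{ASS:S} hold. An admissible pair for which Assumptions \ref{ASS:N} hold is optimal if and only if \eqref{EQN:adj} has a piecewise solution, with jump data $\bar G_x$, such that $\delta_aH\ge0$ for a.e.\ $(t,\omega)$ and all $a\in A$.
\end{Theorem}

\begin{proof}
Necessity is Theorem \ref{THM:main}(ii). For the converse, let $\alpha$ be admissible, with state $X$ and history $h$. Then $W^\alpha=W+\int_0^\cdot b_1\,dt$ is a Brownian motion under an equivalent measure, and $dX=b_0\,dt+\sigma\,dW^\alpha$. So $(X,h)$ is a functional of $W^\alpha$ that does not depend on $\alpha$. Consider the Lipschitz equation
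\[
-dy=\min_{a\in A}\{L+z\cdot b_1\}(t,h_t,X_t,a)\,dt-z\cdot dW^\alpha ,
\]
where $y_T$ is the sum of the costs $G$ along $X$. It has a solution in the filtration of $W^\alpha$, with all moments, and $y_0$ does not depend on $\alpha$. By the usual $L^2$ estimate, this is also the only square integrable $\mathbb F$-adapted solution. Taking expectations under $\PP$,
\[
J(\alpha)-y_0=\EE\int_0^T\Big((L+z\cdot b_1)(\alpha_t)-\min_{a\in A}(L+z\cdot b_1)(a)\Big)dt\ge0\,.
\]
Since $\bar\sigma^\top p=Z$, the minimum condition says that $\bar\alpha$ minimizes $L+Z\cdot b_1$. By \eqref{EQN:Z}, the process $J(\bar\alpha)+\int_0^tZ\cdot dW-\int_0^t\bar L\,ds$ then solves the backward equation for $\alpha=\bar\alpha$. Hence $J(\bar\alpha)=y_0\le J(\alpha)$.
\end{proof}

\section{The linear--quadratic problem}\label{SEC:LQ}

We turn to the linear--quadratic model of \cite[Sec.~3]{CDP}. To keep the statement explicit, we take barriers $\{x^i=v_i\}$ that do not depend on the list. Let $d=n$ and $A=\RR^n$. A node is frozen at its default, and until then
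\[
dX^i=(\mathsf m_iX^i+\mathsf b_i+\alpha^i)\,dt+(\mathsf s_iX^i+\mathsf n_i)\,dW^i .
\]
The costs are
\[
L=\tfrac12|a|^2+\tfrac12\sum_i\lambda_i|x^i-v_i|^2\,,\qquad G=\tfrac12\sum_i\lambda_i'|x^i-v_i|^2 .
\]
All coefficients are bounded Borel functions of $(t,h)$, and $\lambda_i,\lambda_i'\ge0$. In this model the moment condition on the optimal control need not be assumed.

\begin{Theorem}
Suppose that $|\mathsf s_iv_i+\mathsf n_i|\ge c>0$ for all $i$, and let $\bar\alpha$ minimize $J$ over all progressive controls with $[\alpha]_2\in L^2$. Then $\bar\alpha$ is admissible, and \eqref{EQN:adj} has a unique piecewise solution with jump data $\bar G_x$. Until node $i$ defaults we have $\bar\alpha^i=-p^i$ a.e., and
\[
\begin{cases}
-dp^i=\big(\mathsf m_ip^i+\mathsf s_iq^{ii}+\lambda_i(\bar X^i-v_i)\big)dt-q^i\cdot dW&\text{between defaults},\\
p^i_{s-}=p^i_s+\lambda_i'(\bar X^i_s-v_i)&\text{if } s\in\cT\text{ and } i\notin\bar\pi_s,\\
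(\mathsf s_i\bar X^i+\mathsf n_i)\,p^i=Z^i&\text{a.e.}
\end{cases}
\]
\end{Theorem}

\begin{proof}
Let $\mathsf A_t=\int_0^t|\bar\alpha|^2ds$, and let $S$ be a stopping time. Compare $\bar\alpha$ with the control that is switched to $0$ after $S$ on an arbitrary event of $\mathcal F_S$. As the costs are nonnegative, we get
\[
\EE[\mathsf A_T-\mathsf A_S\,|\,\mathcal F_S]\le C(1+|\bar X_S|^2)\,.
\]
Let $T_j$ be the first time that $|\bar X|\ge j$, and let $\Xi_t=1+\sup_{s\le t\wedge T_j}|\bar X_s|^2$. Then
\[
\EE[\mathsf A_{t\wedge T_j}-\mathsf A_{S\wedge t\wedge T_j}\,|\,\mathcal F_S]\le C\,\EE[\Xi_t\,|\,\mathcal F_S]
\]
for every $S$. By Garsia's lemma \cite[VI.99]{DM}, such a bound implies $\|\mathsf A_{t\wedge T_j}\|_r\le Cr\|\Xi_t\|_r$ for $r\ge1$. The standard moment estimate for the state equation gives, for $t<t'\le T$,
\[
\|\Xi_{t'}\|_r\le C_r\|\Xi_t\|_r+C_r(t'-t)\|\mathsf A_{t'\wedge T_j}\|_r\le C_r\|\Xi_t\|_r+C_r'(t'-t)\|\Xi_{t'}\|_r\,.
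\]
Iterating over intervals of length at most $1/(2C_r')$ bounds $\|\Xi_T\|_r$ uniformly in $j$. Hence $\mathsf A_T\in\Lm$. Assumptions \ref{ASS:N} hold with $g(i)=\{i\}$, and the rest is Theorem \ref{THM:main}(i) together with Remark \ref{REM:read}.
\end{proof}

The system above prescribes no value for $p^i$ at the default of node $i$. Our last example, with linear dynamics and a quadratic control cost, shows why Theorem \ref{THM:main} cannot prescribe one.

\begin{Example}\label{EX:LQ}
Let $n=d=1$, $dX=\alpha\,dt+dW$ and $x_0=1$. Let $\tau$ be the minimum of $T$ and the hitting time of $0$. For a continuous function $f>0$ on $[0,T]$, consider
\[
J(\alpha)=\EE\Big[\tfrac12\int_0^\tau\alpha_t^2\,dt-\log f(\tau)\Big].
\]
Here $H_x=G_x=0$. The adjoint defined by \eqref{EQN:naive} vanishes, and the principle of \cite{CDP} would force $\bar\alpha=0$.

We solve the problem by the logarithmic transformation, see \cite{FS}. Let $u(t,x)=\EE f((t+\tau_x)\wedge T)$, where $\tau_x$ is the hitting time of $0$ by $x+W$. The function $V=-\log u$ is bounded and continuous, and it solves $V_t+\frac12V_{xx}=\frac12V_x^2$ for $t<T$, $x>0$. It\^o's formula and localization give
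\[
J(\alpha)=V(0,1)+\tfrac12\,\EE\int_0^\tau|\alpha_t+V_x(t,X_t)|^2dt\,.
\]
The feedback $\bar\alpha=-V_x=u_x/u$ is locally Lipschitz. The same localization gives $\EE[\int_S^\tau\bar\alpha^2dt\,|\,\mathcal F_S]\le4\sup|V|$ for stopping times $S\le\tau$. So the closed-loop state exists up to $\tau$, and $\bar\alpha$ is admissible and optimal. The law of the stopped state has density $f(\tau)/u(0,1)$ with respect to that of the stopped process $1+W$. For $f\in C^1$, integration by parts gives
\begin{equation}\label{EQN:ux}
u_x(t,x)=\int_t^Tf'(s)\sqrt{\frac2{\pi(s-t)}}\;e^{-x^2/(2(s-t))}\,ds\,.
\end{equation}

For $f(t)=e^{-t}$, the optimal control is bounded and strictly negative before $\tau$. It remains optimal when $A$ is a large compact interval, whereas $\alpha=0$ is not optimal. So both the necessary and the sufficient principle of \cite{CDP} fail, even with smooth data.

For a suitable continuous $f$, no terminal value exists at all. The definition of $u$ makes sense for every $f\in C[0,T]$. Along $X=1+W$, put
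\[
\mathcal Mf=\one_{\{\tau<T\}}\sup_{t<\tau}|u_x(t,X_t)|\,.
\]
This is a countable supremum of moduli of linear maps from $C[0,T]$ into $L^0$, each continuous by the interior gradient estimate. If $\mathcal Mf$ were a.s.\ finite for every $f$, Banach's continuity principle \cite[Ch.~1]{Gar} would make it bounded in probability on the unit ball. But for $f_j(t)=\cos(jt)$, formula \eqref{EQN:ux} and the Fresnel integrals give, on $\{\tau<T\}$,
\[
\mathcal Mf_j\ge|u_x(\tau,0)|=\sqrt{2j}\,\big|\sin(j\tau+\pi/4)+o(1)\big|\,.
\]
This tends to infinity in probability on $\{\tau<T\}$, since $\tau$ has a density there. So $\PP(\mathcal Mf=\infty)>0$ for some $f$. Adding a constant makes $f$ positive and does not change $u_x$.

For this $f$, any process $p$ that is continuous on $[0,\tau)$ and satisfies the minimum condition equals $-\bar\alpha=-u_x/u$ there. With positive probability it is unbounded as $t\uparrow\tau$. No finite multiplier added to \eqref{EQN:naive} can therefore give a valid principle, while Theorem \ref{THM:main} applies.
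\end{Example}

\end{document}
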